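# Ranking Robustness under Interval Uncertainty: A Conditionally Tight Quadratic Bound for Directed Paths, and NP^PP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ranking robustness, introduced by Goerigk, Hamacher and Kinscherff, asks for the smallest $K^*$ such that one solution is among the $K^*$ best in every scenario. For a list of scenarios, their solution ranking algorithm takes time linear in $K^*$, and they reduce interval uncertainty to the exponentially long list of extreme scenarios. We study how far this reduction can be improved.

If solutions can be ranked efficiently and ties are broken lexicographically, the interval problem can be solved in time $(K^*)^2$ times a polynomial. We show that the exponent 2 is optimal. This holds unconditionally for algorithms that access the feasible set through a nominal solver, and under the Strong Exponential Time Hypothesis for shortest paths in directed graphs. Moreover, deciding whether $K^*\le K$ is $\mathrm{NP}^{\mathrm{PP}}$-complete for shortest paths and spanning trees with binary encoded data, already on a chain of bundles of at most three parallel edges. These results also hold for objective ranking if all intervals have positive width.

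**Keywords:** Robust Optimization, Solution Ranking, Interval Uncertainty, Computational Complexity

## 1 Introduction

An evacuation route often has to be chosen when only lower and upper estimates of the travel times are known. A planner may then want a route that stays near the top of the list of alternatives, whichever travel times occur. Goerigk, Hamacher and Kinscherff [GHK18] formalized this as *ranking robustness*. For a set $\mathcal X$ of feasible solutions on $m$ elements and a set $\mathcal U$ of cost vectors, the task is to attain

$$K^*=\min_{x\in\mathcal X}\ \max_{c\in\mathcal U}\ \operatorname{rank}(x,c). \tag{1}$$

In solution-ranking robustness (SRR), the rank counts solutions. In objective-ranking robustness (ORR), it counts distinct objective values.

For finite $\mathcal U$, they solve SRR by running a $K$ best algorithm in each scenario (see [HQ85, Epp14] for such algorithms). For shortest paths this takes time $|\mathcal U|\cdot K^*\cdot\mathrm{poly}$, where poly denotes a polynomial in the input length. For intervals, their Theorem 1 replaces $\mathcal U$ by its up to $2^m$ extreme points, and their Example 3 shows that this replacement fails for ORR. It is left open whether intervals can be handled as efficiently as a short list of scenarios.

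Our lower bounds answer this question negatively, in the oracle model and under standard complexity assumptions. A short argument removes the factor $2^m$ at the price of a second factor $K^*$, and the main result is that this price has to be paid. For directed shortest paths, a running time of $(K^*)^{2-\varepsilon}\mathrm{poly}$ would give an exponential improvement over exhaustive search for the satisfiability of arbitrary Boolean circuits. This would refute the Strong Exponential Time Hypothesis (SETH) [IP01], which states that there is no $\delta>0$ such that, for every $k$, $k$-SAT with $\ell$ variables can be solved in time $O(2^{(1-\delta)\ell})$. We also determine the exact complexity class of the decision problem. Table 1 gives a summary.

| | List of scenarios | Intervals |
|---|---|---|
| Running time | $\lvert\mathcal U\rvert\cdot K^*\cdot\mathrm{poly}$ [GHK18] | $(K^*)^2\,\mathrm{poly}$, exponent optimal under SETH |
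| Deciding $K^*\le K$ | in $\mathrm P^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$-complete |

Table 1: SRR for directed shortest paths with lexicographic tie breaking and $K$ in binary.

The closest earlier lower bounds that we know of are the NP-hardness of the $K$-th shortest path problem (see [GJ79]) and of ORR with two scenarios [GHK18]. Neither separates intervals from lists or determines the dependence on $K^*$.

Much more is known about minmax regret with intervals, see [ABV09]. Its decision version is NP-complete for shortest paths and spanning trees [AL04], and the midpoint scenario gives a 2-approximation [KZ06]; recent limits on approximation can be found in [KZ26]. It is $\Sigma_2^p$-complete for a large class of NP-hard nominal problems [GOW26]. In contrast, our $\mathrm{NP}^{\mathrm{PP}}$-hardness result holds on graphs where minmax regret is trivial, and $\mathrm{NP}^{\mathrm{PP}}$ contains the whole polynomial hierarchy [Tod91].

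Section 2 expresses worst-case ranks as counting problems. The quadratic algorithm and the oracle lower bound are given in Section 3. Section 4 treats shortest paths, and Section 5 compares intervals with finite lists. Section 6 concludes the paper.

## 2 Ranking Robustness with Interval Data

Let $E=\{e_1,\dots,e_m\}$ and $\mathcal X\subseteq 2^E$, and write $c(x)=\sum_{e\in x}c_e$. The uncertainty set is the real box $\mathcal U=\prod_{e\in E}[\underline c_e,\overline c_e]$ with nonnegative integer bounds. Paths are always simple.

**Definition 1.** *The **solution rank** of $x$ in scenario $c$ is its position when $\mathcal X$ is sorted by cost, with ties broken by one linear order common to all scenarios. Its **objective rank** is one plus the number of distinct values $c(y)<c(x)$ with $y\in\mathcal X$. The maxima of these ranks over $c\in\mathcal U$ are denoted by $R_S(x)$ and $R_O(x)$. SRR minimizes $R_S$, and ORR minimizes $R_O$.*

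For algorithms and for membership in complexity classes we make the following assumption.

**Assumption 1.** *For SRR, ties are broken lexicographically, i.e., by the value $\sum_{e_j\in x}2^{-j}$. For ORR, $\underline c_e<\overline c_e$ holds for all $e\in E$.*

Let $c^x$ be the scenario that takes the upper bounds on $x$ and the lower bounds elsewhere, and set

$$d(x,y):=c^x(y)-c^x(x)=\underline c(y\setminus x)-\overline c(x\setminus y).$$

Then

$$d(x,y)\le c(y)-c(x)\qquad\text{for all }c\in\mathcal U. \tag{2}$$

Part (a) of the next lemma is contained in the proof of [GHK18, Theorem 1].

**Lemma 1.** *(a) $R_S(x)$ is the solution rank of $x$ in $c^x$.*

*(b) If all intervals have positive width, then $R_O(x)=1+|\{y\in\mathcal X:d(x,y)<0\}|$.*

*Proof.* (a) Let $y$ precede $x$ in some scenario $c$. By (2), either $d(x,y)<0$, or $x$ and $y$ are tied in both $c$ and $c^x$. In both cases $y$ precedes $x$ in $c^x$.

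(b) By (2), the right-hand side is an upper bound. As $\mathcal U$ is full-dimensional, it contains scenarios arbitrarily close to $c^x$ in which all solutions have different costs. In a sufficiently close one, every $y$ with $d(x,y)<0$ is still cheaper than $x$. □

**Definition 2.** *A solution $y$ is a **rival** of $x$ if $d(x,y)\le0$. The number of rivals of $x$, including $x$ itself, is denoted by $N(x)$.*

**Lemma 2.** *Suppose that no feasible solution contains another. Replace each interval by*

$$\big[(m+1)^2\underline c_e+1,\ (m+1)^2\overline c_e+m+1\big].$$

*In the new instance, $R_S(x)=R_O(x)=N(x)$ for all $x$ and every tie breaking order, where $N$ refers to the old intervals.*

*Proof.* For $y\ne x$, the new value of $d(x,y)$ is

$$(m+1)^2d(x,y)+|y\setminus x|-(m+1)|x\setminus y|.$$

Since $1\le|x\setminus y|\le m$, the last two terms add up to a number between $-m(m+1)$ and $-1$. Thus the new value is negative if $y$ is a rival of $x$, and positive otherwise. The claim follows from Lemma 1. □

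Paths and spanning trees satisfy the hypothesis of Lemma 2. In all lower bounds we therefore only count rivals, and it is understood that Lemma 2 is applied at the end. The resulting instances have positive costs and intervals of positive width. They are hard for ORR, and for SRR with any tie breaking order.

## 3 General Combinatorial Problems

By a *nominal solver* we mean an oracle that returns an optimal solution in $\mathcal X$ for any rational cost vector.

**Theorem 1.** *Let Assumption 1 hold. Then SRR and ORR with interval uncertainty can be solved with $O(m(K^*)^2)$ calls to a nominal solver. If the $K$ best solutions for nonnegative costs can be listed in time $K\cdot\mathrm{poly}$, both problems can be solved in time $(K^*)^2\,\mathrm{poly}$.*

*Proof.* For $K=1,2,4,\dots$, list the $K$ best solutions in scenario $\underline c$, with lexicographic tie breaking. This list contains every solution of worst-case rank at most $K$. For SRR this is clear. For ORR, the same order is induced by the scenario with entries $\underline c_{e_j}+2^{-j}$, which lies in $\mathcal U$ and has no ties.

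For each listed $x$, list the $K$ best solutions in $c^x$. By Lemma 1, this shows whether the worst-case rank of $x$ is at most $K$, and if so, gives its value. We stop in the first round in which such an $x$ is found, and return the best one.

The last round has $K<2K^*$, so $O((K^*)^2)$ solutions are listed in total. Lawler's procedure [Law72] needs $O(m)$ solver calls per listed solution, where elements are fixed by large positive or negative costs. □

The time bound applies to spanning trees, and to shortest paths by Yen's algorithm [Yen71]. We next show that the number of solver calls is optimal up to the factor $m$.

**Theorem 2.** *For every $n$ there is a family of interval instances with $m=4n+2$ and $K^*=2^{n+1}-1$ on which any algorithm that accesses $\mathcal X$ only through a nominal solver needs $\Omega((K^*)^2)$ calls in the worst case to find an optimal solution with probability at least $2/3$.*

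*Proof.* Consider a graph that starts with $n$ consecutive pairs of parallel arcs, each arc having the interval $[0,1]$. From there, the sink is reached either by one arc with interval $[0,0]$, or by an arc $f$ with interval $[n,n]$ followed by $n$ further pairs with intervals $[0,0]$. Let $\mathcal X_0$ be the set of all source–sink paths. We take $\mathcal X=\mathcal X_0\setminus\{w\}$, where $w$ is one of the $4^n$ paths through $f$.

A path through $f$ has all solutions as rivals. If $x$ avoids $f$, its rivals are the $2^n$ paths avoiding $f$ and the paths through $f$ that differ from $x$ in each of the first $n$ pairs. Hence $N(x)=2^{n+1}$, except for the one such $x$ that differs from $w$ in each of these pairs. That path has $2^{n+1}-1$ rivals and is the unique optimum.

Let the solver break ties lexicographically. Its answers for $\mathcal X$ and $\mathcal X_0$ then agree unless the latter is $w$. Fix the random bits of an algorithm with at most $q$ calls, and run it with the solver for $\mathcal X_0$. For all but $q$ choices of $w$, the run on $\mathcal X$ is identical, and its output is optimal for at most $2^n$ choices of $w$. For uniformly random $w$, the success probability is therefore at most $(q+2^n)/4^n$. This gives $q\ge\frac23 4^n-2^n$. □

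## 4 Ranking Robust Shortest Paths

The proof of Theorem 2 gives each of $2^n$ good solutions its own $2^n$ rivals and hides one missing rival. We now realize this in an explicit directed graph, where a circuit decides which rivals are missing. The difficulty is that gadgets create unintended paths, which count as rivals too. A constant factor of additional rivals per input bit would already destroy the exponent.

### 4.1 Programs and Paths

**Definition 3.** *A **program** consists of Boolean variables $\xi_1,\dots,\xi_r$ and lists $\mathcal T_1,\dots,\mathcal T_r$ of **terms**. A term in $\mathcal T_i$ is a conjunction of literals $\xi_k=b$ with $k\le i$ and $b\in\{0,1\}$. A **run** of length $i\in\{0,\dots,r\}$ is a sequence $(a_1,T_1,\dots,a_i,T_i)$ such that, for each $j\le i$, the term $T_j\in\mathcal T_j$ is true for the **values** $a_1,\dots,a_j\in\{0,1\}$. The run is **complete** if $i=r$.*

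The size of a program is the total number of its variables, terms and literal occurrences.

**Lemma 3.** *Given a program of size $\lambda$, one can construct in polynomial time a directed graph $G$ with $O(\lambda^2)$ arcs, nodes $s$ and $t$, a distinct arc $e_T$ for each term $T$, and a positive integer $H=O(\lambda)$. Every $s$–$t$ path belongs to exactly one run, and the following holds.*

1. *Each complete run has exactly one path. Each other run has exactly $H$ paths.*
2. *A path uses $e_T$ if and only if $T$ occurs in its run.*
3. *If some complete runs all have the same values, then every $s$–$t$ path in the union of their paths belongs to a complete run with these values.*

The proof is given in Appendix A. It builds on the switch of Fortune, Hopcroft and Wyllie [FHW80] and on the variable gadget of the textbook reduction to Hamiltonian path, which can be traversed in two directions.

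### 4.2 Encoding a Circuit

Let $C(\alpha,\beta)$ be a circuit with inputs $\alpha,\beta\in\{0,1\}^n$ and gates of fan-in at most two. Let $|C|$ be its number of inputs and gates, and set

$$\nu(\alpha):=|\{\beta: C(\alpha,\beta)=0\}|.$$

**Proposition 1.** *Given $C$ and an integer $\rho\ge0$, one can construct in time polynomial in $|C|+\rho$ a directed shortest path instance with $O((|C|+\rho)^2)$ arcs and interval bounds at most $n+1$, together with positive integers $\Lambda=O(2^n(|C|+\rho)^2)$ and $W\ge2^\rho$, such that the following holds. There are paths $P_\alpha$, $\alpha\in\{0,1\}^n$, with*

$$N(P_\alpha)=\Lambda+W\nu(\alpha), \tag{3}$$

*and every other path has more rivals than each $P_\alpha$. The vector $\alpha$ can be read off from $P_\alpha$, and $W=1$ if $\rho=0$.*

*Proof.* We say that a variable is *constrained* by a condition on itself and at most two earlier variables if its terms are the satisfying assignments of these variables. Then exactly one of its terms is true if the condition holds, and none otherwise. Our program has the following variables, in this order.

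- A variable $\mu$ with the two terms $[\mu=0]$ and $[\mu=1]$.
- For $i=1,\dots,n$, three variables: $A_i$, constrained by $A_i\le\mu$; then $A_i'$, constrained by $A_i+A_i'=\mu$; then $A_i''$, with the two terms
$$T_{i,0}=[A_i''=0\wedge A_i'=0],\qquad T_{i,1}=[A_i''=0\wedge A_i=0].$$
- For $i=1,\dots,n$, a variable $B_i$, constrained by $B_i\le\mu$.
- For each gate, in topological order, a variable constrained to be the output of this gate, where $A$ and $B$ serve as the inputs of $C$.
- A variable $F$, constrained by the condition that $F=0$ and that $\mu$ and the output gate of $C$ are not both 1.
- For $j=1,\dots,\rho$, a variable $D_j$, constrained by $D_j\le\mu$.

Let $G$ be the graph from Lemma 3. If $\mu=0$, all values are determined, and the only freedom is to choose $T_{i,0}$ or $T_{i,1}$ for each $i$. Let $P_\alpha$ be the path of the complete run with $\mu=0$ that chooses $T_{i,\alpha_i}$ for all $i$. We call these paths *candidates*.

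Write $e_{i,b}$ for the arc of $T_{i,b}$ and $f$ for the arc of $[\mu=1]$. The intervals are given in Table 2.

| Arc of $G$ | Interval |
|---|---|
| $e_{i,b}$ | $[0,1]$ |
| any other arc on a candidate | $[0,0]$ |
| $f$ | $[n,n+1]$ |
| any remaining arc | $[0,n+1]$ |

Table 2: Intervals in the proof of Proposition 1.

We also add a new $s$–$t$ branch, internally disjoint from $G$. It consists of an arc with interval $[n+1,n+1]$, followed by $m_G$ pairs of parallel arcs with intervals $[0,0]$, where $m_G$ is the number of arcs of $G$. (These arcs may be subdivided to obtain a simple graph.) We call its $2^{m_G}$ paths *decoys*.

*Paths that are not candidates.* Any two decoys are rivals of each other. By Lemma 3(3), a path in $G$ that is not a candidate contains an arc with upper bound $n+1$, so all decoys are its rivals as well. A candidate has total upper bound $n$, so no decoy is its rival. As $G$ has fewer than $2^{m_G}$ paths, each candidate has fewer rivals than any other path.

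*Candidates.* For a path $Q$ in $G$ we have

$$d(P_\alpha,Q)=n\cdot\mathbf 1[f\in Q]-|\{i:e_{i,\alpha_i}\notin Q\}|.$$

By Lemma 3(2), $Q$ is thus a rival of $P_\alpha$ exactly in two cases:

1. its run is empty or has $\mu=0$;
2. its run has $\mu=1$ and contains none of the terms $T_{i,\alpha_i}$.

The number of runs of the first kind with a given length is $2^i$, where $i\le n$ is the number of variables $A_j''$ reached. This does not depend on $\alpha$.

A run of the second kind that reaches $A_i''$ must choose $T_{i,1-\alpha_i}$. Since $A_i+A_i'=1$, this is possible if and only if $A_i=\alpha_i$. The numbers of such runs, by last variable, are therefore those in Table 3.

| Last variable | $\mu$, $A_i''$ | $A_i$, $A_i'$ | $B_i$ | gate | $F$ | $D_j$ |
|---|---|---|---|---|---|---|
| Number of runs | $1$ | $2$ | $2^i$ | $2^n$ | $\nu(\alpha)$ | $2^j\nu(\alpha)$ |

Table 3: Runs with $\mu=1$ whose paths are rivals of $P_\alpha$.

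By Lemma 3(1), the last two columns contribute $W\nu(\alpha)$ paths, where $W=H(2^\rho-1)+2^\rho$. All other runs of the two kinds contribute a number $\Lambda$ that is independent of $\alpha$ and computable from the counts above. There are at most $2^{n+1}$ of these runs of each length, so $\Lambda\le H(r+1)2^{n+1}$. The program has size $O(|C|+\rho)$, which gives the stated bounds. □

### 4.3 Lower Bounds

**Theorem 3.** *Let $0<\varepsilon\le1$. Suppose that SRR or ORR for directed shortest paths can be solved in time $(K^*)^{2-\varepsilon}\,\mathrm{poly}$ for intervals of positive width with positive integer bounds of size $O(m^3)$. Then the satisfiability of circuits $C$ with $\ell$ inputs can be decided in time $2^{(1-\varepsilon/2)\ell}\,\mathrm{poly}(|C|)$, and SETH fails. This holds whether the algorithm returns an optimal path or only the value $K^*$.*

*Proof.* Adding an unused input if necessary, let $\ell=2n$. Apply Proposition 1 with $\rho=0$, followed by Lemma 2. We obtain

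$$K^*=\Lambda+\min_\alpha\nu(\alpha)\le 2^n\,\mathrm{poly}(|C|),$$

so the assumed algorithm takes time $2^{(2-\varepsilon)n}\,\mathrm{poly}(|C|)$.

The circuit is satisfiable if and only if $K^*<\Lambda+2^n$. If only an optimal path is returned, it is a candidate $P_\alpha$ that minimizes $\nu(\alpha)$. Then $C$ is satisfiable if and only if $C(\alpha,\beta)=1$ for some $\beta$, which we check with $2^n$ evaluations. □

The same construction shows that even a very rough estimate of $K^*$ is hard to obtain.

**Corollary 1.** *Fix an integer $\kappa\ge1$. For SRR and ORR on directed shortest paths with intervals, and $K$ given in binary, it is $\Sigma_2^p$-hard to distinguish $K^*\le K$ from $K^*>K^\kappa$.*

*Proof.* Deciding whether there is an $\alpha$ with $C(\alpha,\beta)=1$ for all $\beta$ is $\Sigma_2^p$-complete [Sto76]. By the bound on $\Lambda$, we can choose $\rho=O(|C|)$ with $2^\rho\ge\Lambda^\kappa$. Set $K=\Lambda$. By (3), $K^*=K$ if such an $\alpha$ exists, and $K^*\ge\Lambda+2^\rho>K^\kappa$ otherwise. □

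## 5 Interrelation between Interval and Finite Uncertainty

We now consider the question whether $K^*\le K$, with all numbers encoded in binary. A PP oracle compares the number of witnesses of a polynomial-time predicate with a given threshold. We use the fact that the following problem is $\mathrm{NP}^{\mathrm{PP}}$-hard, as it contains the complete problem E-MAJSAT [LGM98]: given a circuit $C(\alpha,\beta)$ and an integer $\theta$, is there an $\alpha$ such that $C(\alpha,\beta)=1$ for at least $\theta$ vectors $\beta$?

With this, Proposition 1 already gives $\mathrm{NP}^{\mathrm{PP}}$-hardness for directed graphs. If large numbers are allowed, far simpler graphs suffice. A *chain* is a sequence of nodes in which consecutive nodes are joined by a *bundle* of parallel edges. Both its end-to-end paths and its spanning trees consist of one edge from each bundle. Minmax and minmax regret with intervals can be solved separately in each bundle.

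**Theorem 4.** *Under Assumption 1, deciding whether $K^*\le K$ is $\mathrm{NP}^{\mathrm{PP}}$-complete for SRR and ORR on shortest paths and on spanning trees with interval uncertainty. Hardness holds already for chains with at most three edges per bundle.*

*Proof.* For membership, guess $x$. By Lemma 1, one PP query decides whether its worst-case rank is at most $K$.

For hardness, we first apply the standard subset sum encoding to a circuit. We may assume that it consists of NAND gates and that every input feeds some gate. For a gate with inputs $\xi,\xi'$ and output $\xi''$, introduce a binary slack variable $\eta$ and the equation

$$\xi+\xi'+2\xi''+\eta=3.$$

For given inputs this has exactly one binary solution, in which $\xi''$ is the correct output. One more equation sets the output of the circuit to 1. All left-hand sides lie between 0 and 5, so the equations can be combined as digits in base 6. Hence the following question is $\mathrm{NP}^{\mathrm{PP}}$-hard: given positive integers $a_1,\dots,a_n,b_1,\dots,b_p,g$ and $\theta$, is there an $\alpha\in\{0,1\}^n$ with

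$$\phi(\alpha):=|\{\beta\in\{0,1\}^p:a^t\alpha+b^t\beta=g\}|\ge\theta\,?$$

Set

$$A=\sum_ia_i,\quad B=\sum_jb_j,\quad M=2(A+B+g+1),\quad M_i=2^iM,\quad S=\sum_{i=1}^nM_i,\quad Z=6S,$$

and let $t_1=1-g$, $t_0=0$ and $t_{-1}=g+1-B$. The chain is given in Table 4. Its negative bounds can be removed by adding a constant to all bounds, which does not change $d$.

| Bundle | Main edges | Auxiliary edges |
|---|---|---|
| one for each $i\le n$ | $e_{i,0}$: $[2a_i-M_i,\,0]$ and $e_{i,1}$: $[-M_i,\,a_i]$ | $[M_i,Z]$ |
| one for each $j\le p$ | $[0,0]$ | $[b_j,Z]$ |
| offset bundle | $[0,0]$ | $[S+t_1,Z]$ and $[-S+t_{-1},Z]$ |
| last bundle | $[0,0]$ | $[3S,Z]$ |

Table 4: The chain in the proof of Theorem 4.

Suppose that $x$ uses an auxiliary edge and $y$ uses another edge of the same bundle. All upper bounds are nonnegative, so

$$d(x,y)\le S+B+S+3S-Z<0.$$

At least half of all solutions $y$ are of this form. Since $x$ is its own rival, $N(x)>|\mathcal X|/2$.

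The remaining solutions are the $x_\alpha$, which use $e_{i,\alpha_i}$ for all $i$ and the main edge of every other bundle. Consider the contribution of the bundle of $i$ to $d(x_\alpha,y)$. It equals $\sigma_i(M_i-a_i\alpha_i)$, where $\sigma_i=0$ if $y$ uses the same edge, $\sigma_i=-1$ if it uses the other main edge, and $\sigma_i=1$ if it uses the auxiliary edge. Thus the solutions $y$ that use the main edge of the last bundle correspond bijectively to the triples $(\sigma,\beta,\tau)\in\{-1,0,1\}^n\times\{0,1\}^p\times\{-1,0,1\}$, and

$$d(x_\alpha,y)=\Big(\sum_i\sigma_iM_i+\tau S\Big)+\Big(b^t\beta+t_\tau-\sum_i\sigma_ia_i\alpha_i\Big). \tag{4}$$

The first bracket is a multiple of $M$, and the second has absolute value less than $M$. In particular, (4) exceeds $-3S$, so no solution with the auxiliary edge of the last bundle is a rival of $x_\alpha$. Hence $N(x_\alpha)\le|\mathcal X|/2$, and only the $x_\alpha$ can be optimal.

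The first bracket vanishes for exactly three pairs $(\sigma,\tau)$. For $\tau=0$ we need $\sigma=0$, since a nontrivial signed sum of distinct powers of two is nonzero. For $\tau=\pm1$ we need $\sigma_i=-\tau$ for all $i$. By symmetry, the bracket is negative for half of the other pairs, and these give $2^p(3^{n+1}-3)/2$ rivals. The three exceptional pairs contribute as follows.

- For $\tau=0$, (4) equals $b^t\beta$. This gives one rival.
- For $\tau=1$, (4) equals $a^t\alpha+b^t\beta+1-g$. This gives a rival if and only if $a^t\alpha+b^t\beta<g$.
- For $\tau=-1$, (4) equals $g+1-a^t\alpha-b^t(\mathbf 1-\beta)$. This gives a rival if and only if $a^t\alpha+b^t(\mathbf 1-\beta)>g$.

The last two cases together give $2^p-\phi(\alpha)$ rivals. Therefore

$$K^*=2^{p-1}(3^{n+1}-1)+1-\max_\alpha\phi(\alpha),$$

and choosing $K=2^{p-1}(3^{n+1}-1)+1-\theta$ completes the reduction. □

With two edges per bundle, an optimal solution is easy to find. Choosing $e$ rather than $e'$ contributes $\underline c_{e'}-\overline c_e$ to $d(x,y)$ whenever $y$ deviates in that bundle. This is maximized by the edge with the smaller midpoint, so the midpoint solution is optimal by Lemma 1. (For SRR, first add $2^{-j}$ to both bounds of $e_j$.)

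Theorem 4 limits any strengthening of the reduction to finitely many scenarios.

**Corollary 2.** *Consider SRR with lexicographic tie breaking, for feasible sets with a polynomial-time membership test. For an explicit list of integer scenarios, deciding $K^*\le K$ is in $\mathrm P^{\mathrm{PP}}$. Unless $\mathrm P^{\mathrm{PP}}=\mathrm{NP}^{\mathrm{PP}}$, the interval problem on chains therefore has no polynomial-time Turing reduction to this problem.*

*Proof.* Add $2^{-j}$ to the cost of $e_j$ in every scenario, which removes all ties. If $K\ge|\mathcal X|$, the answer is yes. Otherwise, binary search with a PP oracle finds the cost of the $K$-th best solution in each scenario. One more query decides whether some solution meets all these thresholds. The second claim follows from Theorem 4. □

Similarly, if the interval question $K^*\le K$ could be translated in polynomial time into the feasibility of an integer program, then $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}$. By [Tod91], the polynomial hierarchy would collapse.

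## 6 Conclusion

Under interval uncertainty, a ranking robust solution can be found by listing about $K^*$ solutions and testing each against about $K^*$ others. We showed that the resulting exponent 2 cannot be lowered with a nominal solver alone, nor for directed shortest paths unless SETH fails. The decision problem is $\mathrm{NP}^{\mathrm{PP}}$-complete even on chains, where the classical robust counterparts are trivial.

The proof of Theorem 3 relies on directed cycles. We have not determined the optimal exponent for acyclic, undirected or planar networks, or for spanning trees. Our algorithm also does not cover ORR when some intervals consist of a single point.

## A Proof of Lemma 3

**Construction.** Let $h$ be two plus the number of literal occurrences in the program. Each variable $\xi_i$ receives a *register*. We describe register $i$ and omit the index $i$ from its nodes. The symbols $u',v'$ denote the nodes $u_0,v_0$ of register $i+1$. For $i=r$, they denote two new nodes joined by the arc $u'\to v'$. Throughout, $b$ ranges over $\{0,1\}$.

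- *Hubs.* For $j=0,\dots,h$, hub $j$ has nodes $u_j,v_j,z_j^0,z_j^1$ and arcs $u_j\to z_j^b\to v_j$.
- *Links.* Let $\pi_0=(0,1,2,\dots,h)$ and $\pi_1=(0,h,h-1,\dots,1)$. If $k$ directly follows $j$ in $\pi_b$, there is a *$b$-link* from $j$ to $k$. It has two new nodes $p,q$ and the arcs
$$z_j^b\to p\to u_k,\qquad v_k\to q\to z_j^{1-b},\qquad p\to q.$$
The $b$-link from hub 0 is denoted by $(p^b,q^b)$. The other $h-1$ $b$-links are called *spare*.
- *Exit.* There is one more node $o$. If $j$ is the last hub of $\pi_b$, we add the arcs
$$z_j^b\to p^{1-b},\qquad q^{1-b}\to o,\qquad v'\to z_j^{1-b}.$$
- *Routes.* Each occurrence of a literal $\xi_k=b$ is assigned its own spare $(1-b)$-link in register $k$. For a term $T\in\mathcal T_i$ whose literals have the links $(p_1,q_1),\dots,(p_l,q_l)$, we add a node $o_T$ and the missing arcs of the route
$$o\to o_T\to p_1\to q_1\to\dots\to p_l\to q_l\to u'.$$
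Its first arc is $e_T$.

Let $s$ and $t$ be the nodes $u_0$ and $v_0$ of the first register. The graph has $O(\lambda^2)$ arcs. Routes enter links only at $p$ and leave them only at $q$, so the following holds in every register.

- (N1) The only successors of $u_j$, and the only predecessors of $v_j$, are $z_j^0$ and $z_j^1$.
- (N2) The node $z_j^b$ has exactly one successor besides $v_j$ and exactly one predecessor besides $u_j$.
- (N3) On a link to hub $k$, the only successors of $p$ are $q$ and $u_k$. The only predecessors of $q$ are $p$ and $v_k$.

**One hub.** We uncover an $s$–$t$ path $P$ from both ends, maintaining an initial and a final segment that are disjoint. Their nodes are called *used*. We say that $P$ *closes* when the segments meet, and that $P$ is *at hub $j$* if the initial segment ends in $u_j$ and the final segment starts in $v_j$.

Let $P$ be at hub $j$. By (N1), the successor of $u_j$ and the predecessor of $v_j$ lie in $\{z_j^0,z_j^1\}$. If they coincide, $P$ closes, which can happen in two ways.

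Otherwise they are $z_j^b$ and $z_j^{1-b}$, respectively, and we say that $P$ *takes direction $b$*. Now $z_j^b$ is not followed by $v_j$, and $z_j^{1-b}$ is not preceded by $u_j$. By (N2), the next node of each segment is forced. If there is a $b$-link $(p,q)$ from $j$ to $k$, these nodes are $p$ and $q$. By (N3), $P$ then either closes with the arc $p\to q$ or arrives at hub $k$.

**One register.** Suppose that $P$ is at hub 0 of a register whose other nodes are unused. It closes there in one of two ways, or it takes some direction $a\in\{0,1\}$. As long as it keeps this direction, it visits the hubs in the order $\pi_a$. For each $a$, the possibilities are as follows.

1. It closes on one of the $h$ $a$-links, or in one of two ways at one of the hubs $1,\dots,h$. This gives $3h$ paths.
2. It takes direction $1-a$ at a hub $j\ne0$. If $j$ is the second hub of $\pi_a$, then it is the last hub of $\pi_{1-a}$. The next node would be the used node $p^a$, so this is impossible. At each of the other $h-1$ hubs, the $(1-a)$-link leads back to the hub visited just before, so $P$ must close on this link. This gives $h-1$ paths.
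3. It takes direction $a$ at the last hub $j$ of $\pi_a$. Then the final segment extends to $v'$, and the initial segment extends to $p^{1-a}$. The other successors $u_j$ of $p^{1-a}$ and $z_0^a$ of $q^{1-a}$ are used, so it continues with $p^{1-a}\to q^{1-a}\to o$.

Thus there are exactly

$$H:=2+2(3h+h-1)=8h$$

ways to close in the register, and exactly one way to *traverse* it with each value $a$. After a traversal with value $a$, all hub nodes and both nodes of every $a$-link are used, while all spare $(1-a)$-links are unused.

**One route.** Suppose that registers $1,\dots,i$ have been traversed with values $a_1,\dots,a_i$, and that the initial segment ends in the node $o$ of register $i$. It must continue with $e_T$ for some $T\in\mathcal T_i$.

Every arc that leaves the route of $T$ at an inner node leads to a hub node in one of the registers $1,\dots,i$. All these hub nodes are used, and none of them is the first node $v'$ of the final segment. Hence $P$ has to follow the route to $u'$. The link of a literal $\xi_k=b$ belongs to no other route, so it is unused if and only if $a_k=b$. The route can therefore be followed if and only if $T$ is true.

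If $i<r$, the path is now at hub 0 of register $i+1$. The other nodes of this register are unused, because earlier routes only visit earlier registers. If $i=r$, the path closes with the only arc leaving $u'$.

**Proof of the three claims.** Assign to $P$ the values of the registers it traverses and the terms of the routes it follows. By induction, the analysis above shows that this is a run, that each run of length $i<r$ has exactly $H$ paths (those that close in register $i+1$), and that each complete run has exactly one. The arc $e_T$ is used only on the route of $T$. This proves claims 1 and 2.

For claim 3, paths of complete runs with the same values agree outside their routes. The inner nodes of these routes are disjoint from each other and from the common part. In the union of the paths, only the nodes $o$ can therefore have more than one outgoing arc, and each such arc starts the route of a true term, which leads to $u'$. Every $s$–$t$ path in the union thus belongs to a complete run with the same values. □
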